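\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\kk}{\mathbb{K}}
\newcommand{\ML}{\mathcal{L}}
\newcommand{\Tl}{\tilde{T}}
\newcommand{\Tv}{\mathbf{T}}
\newcommand{\ab}{\mathbf{a}}

\title{Toeplitz matrices and syzygies of polynomials\\ in one and two variables, by Euclidean division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khalil, Mourrain and Schatzman attach a module of syzygies to an invertible Toeplitz matrix $T$ of size $n$. They show that it has a basis of two vectors of degree $n$, and that $Tu=g$ is solved by taking a remainder modulo this basis. We obtain both facts from a single division, without Hilbert's theorem or the degree formula for $\mu$-bases.

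Their study of Toeplitz-block-Toeplitz matrices uses the theorem that the syzygies of a non-zero vector of $\kk[x,y]^k$ form a free module of rank $k-1$. We give a short, self-contained proof over any field $\kk$: Horner's rule turns the syzygy equation into a system of degree one in $y$, whose equations are eliminated one at a time. We also show that the explicit bivariate basis proposed by these authors fails for the identity matrix, and we give another one.
\end{abstract}

\section{Introduction}
A Toeplitz matrix acts on a vector as a truncated product of polynomials. When the discarded terms are treated as new unknowns, a Toeplitz system becomes a linear equation with polynomial coefficients, and it can be studied through the syzygies of these coefficients. Khalil, Mourrain and Schatzman \cite{KMS09} develop this idea in one and in two variables.

Their main result concerns an invertible Toeplitz matrix $T$ of size $n$. The associated module of syzygies has a basis of two vectors of degree $n$, and the solution of $Tu=g$ is a coordinate of the remainder of an explicit vector by this basis. The proof, which is kept in \cite{KMS13}, has four steps. Hilbert's theorem gives freeness, a dimension count gives the sum of the degrees of the generators, a rank computation on a $3n\times 3n$ matrix bounds each degree, and only then are the generators built and the division performed. A related result was obtained earlier by interpolation \cite{VHK}; see \cite{HR} for the classical theory. Hong, Hough and Kogan \cite{HHK} avoid Hilbert's theorem for arbitrary univariate syzygies, by analysing the non-pivotal columns of a Sylvester-type matrix.

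In two variables, the theorem of \cite{KMS09} is that the syzygies of any non-zero vector $\ab\in\kk[x,y]^k$ form a free module of rank $k-1$. This lies deeper, since it contains Seshadri's theorem \cite{Ses} for unimodular rows. The argument of \cite[\S3.1]{KMS09} treats the relations among the elements of a Gr\"obner basis, and the return to $\ab$ is not justified there: by itself it gives only stable freeness. We know of two complete routes. The usual one shows by homological algebra that the module is projective, and then applies the theorem of Seshadri or of Quillen and Suslin; see \cite{CCL} and \cite[\S2]{Cid}. The more elementary one follows Seshadri's method, or the primitive factorization of polynomial matrices \cite{MLK,GB,DCS}. One takes a basis over $\kk(x)[y]$ and clears denominators. Each unwanted irreducible factor $p(x)$ of the maximal minors is then removed by running Euclid's algorithm over $(\kk[x]/(p))[y]$ and lifting the operations.

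In this paper we prove both results over an arbitrary field, with Euclidean division as the only tool. In one variable (Theorem~\ref{thm:uni}) we keep the two generators of \cite{KMS09}, but we divide first. The same division proves that they generate and solves the system, so the first three steps above are replaced by a comparison of coefficients. Proving generation by reduction is a standard device, which also appears in \cite[\S3.2]{KMS09}.

In two variables (Theorem~\ref{thm:free}) the method is different from the two above. We rewrite the syzygy equation as $yv=Av+Bh$, with $A$ and $B$ over $\kk[x]$, and observe that one pivot of $B$ removes one equation and leaves a system of the same form. No resolution, Gr\"obner basis or projective module is needed. The fraction field, irreducible factors, residue fields and minors of the elementary route are not needed either. The elimination step is borrowed from control theory, where it serves to assign the poles of reachable systems over rings \cite{Eis,BKU}; a rescaling lets us do without reachability. The Smith form over $\kk[x]$ has been used to compute bases of syzygies when one partial degree is at most two \cite{NCDM}. We have not seen the present induction used to prove the freeness theorem.

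Section~\ref{sec:uni} deals with one variable and Section~\ref{sec:bi} with two. One further statement of \cite{KMS09}, an explicit basis in the Toeplitz-block-Toeplitz case, is false as written. Section~\ref{sec:gen} gives a counterexample and a replacement.

Throughout, $\kk$ is a field and $R$ is $\kk[x]$ or $\kk[x,y]$. The canonical basis of $R^k$ is $\sigma_1,\dots,\sigma_k$. The module of syzygies of $\ab\in R^k$ is
\[
\ML(\ab)=\{h\in R^k : a_1h_1+\dots+a_kh_k=0\}.
\]
The degree of a vector is the largest degree of its coordinates.

\section{Univariate case}\label{sec:uni}
Let $R=\kk[x]$ and $n\ge1$. We identify $\kk^n$ with the space $V$ of polynomials of degree $<n$.

\begin{problem}
Solve $Tu=g$, where $T=(t_{i-j})_{0\le i,j<n}$ and $g\in V$ are given.
\end{problem}

\begin{definition}
As in \cite{KMS09}, put
\[
\Tl=\sum_{i=0}^{n-1}t_ix^i+\sum_{i=1}^{n-1}t_{-i}x^{2n-i}.
\]
Define $\Phi:R^3\to R$ by $\Phi(u,v,w)=\Tl u+x^nv+(x^{2n}-1)w$. Its kernel is $\ML=\ML(\Tl,x^n,x^{2n}-1)$.
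\end{definition}

\subsection{From Toeplitz systems to moving lines}
By division by $x^{2n}-1$, every $f\in R$ has a unique expression
\begin{equation}\label{eq:dec}
f=\pi(f)+x^nf_1+(x^{2n}-1)f_2,\qquad \pi(f),f_1\in V,\quad f_2\in R,
\end{equation}
and $f_2\in V$ when $\deg f<3n$. For $0\le i,j<n$, the coefficient of $x^i$ in $\Tl x^j \bmod (x^{2n}-1)$ is $t_{i-j}$. Hence
\[
\pi(\Tl u)=Tu\qquad(u\in V),
\]
which is the usual embedding of $T$ in a circulant matrix.

\begin{proposition}\label{prop:uni}
Let $u\in V$ and $f\in R$. There is a pair $(v,w)\in V\times R$ with $\Phi(u,v,w)=f$ if and only if $Tu=\pi(f)$. This pair is unique, and $w\in V$ when $\deg f<3n$.
\end{proposition}
\begin{proof}
Apply \eqref{eq:dec} to $f-\Tl u$, noting that $\pi(f-\Tl u)=\pi(f)-Tu$ and $\deg \Tl u<3n$.
\end{proof}

\subsection{Generators and Euclidean division}
Suppose that $T$ is invertible, and put $W=V\times V\times R$. By Proposition~\ref{prop:uni},
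\begin{equation}\label{eq:bij}
\Phi \text{ maps } W \text{ bijectively onto } R.
\end{equation}
For $i=1,2$, let $\omega_i$ be the element of $W$ with the same image as $x^n\sigma_i$. The two images, $x^n\Tl$ and $x^{2n}$, have degree $<3n$, so $\omega_i\in V^3$. Thus
\[
\rho_1=x^n\sigma_1-\omega_1,\qquad \rho_2=x^n\sigma_2-\omega_2
\]
are syzygies of degree $n$.

\begin{theorem}\label{thm:uni}
Let $T$ be invertible. Then $\rho_1,\rho_2$ form a basis of $\ML$, and every $h\in R^3$ has a unique expression
\begin{equation}\label{eq:div}
h=q_1\rho_1+q_2\rho_2+r,\qquad q_1,q_2\in R,\quad r\in W.
\end{equation}
For $g\in V$ and $h=(0,x^ng,-g)$, the remainder $r$ lies in $V^3$ and its first coordinate is the solution of $Tu=g$.
\end{theorem}
\begin{proof}
The first two rows of the matrix $(\rho_1\ \rho_2)$ form $x^nI_2$ plus terms of lower degree. So $\rho_1,\rho_2$ are independent over $R$, and we can divide by them. Namely, if $(h_1,h_2)$ has degree $e\ge n$ and $(c_1,c_2)$ is its coefficient of $x^e$, subtracting $x^{e-n}(c_1\rho_1+c_2\rho_2)$ from $h$ lowers this degree. Repeating this step gives \eqref{eq:div}.

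Now $\Phi(r)=\Phi(h)$, which determines $r$ by \eqref{eq:bij}. If $h\in\ML$ we get $r=0$, so $\rho_1,\rho_2$ generate $\ML$. If $h=(0,x^ng,-g)$ we get $\Phi(r)=g=\pi(g)$, and Proposition~\ref{prop:uni} gives the last assertion.
\end{proof}

\begin{remark}
The form of the leading terms shows that $q_1\rho_1+q_2\rho_2$ has degree $n+\deg(q_1,q_2)$. So $n$ is the least degree of a non-zero syzygy, and every basis of degree $n$ is $(\rho_1\ \rho_2)C$ with $C\in GL_2(\kk)$. All these bases give the same remainder. The quotients depend only on the first two coordinates, so $u$ is also obtained by dividing $(0,x^ng)$ by the upper $2\times2$ block. In particular the sign of the third coordinate of $h$, which varies in \cite[\S2.2]{KMS09}, does not affect $u$.

The invertibility of $T$ is used in \cite{KMS09} as well. If $T$ is singular, Proposition~\ref{prop:uni} gives a non-zero syzygy of degree $<n$.
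\end{remark}

\section{Bivariate case}\label{sec:bi}
Let $R=\kk[x,y]$. We first treat the syzygies of an arbitrary vector, and then the vector attached to a Toeplitz-block-Toeplitz matrix.

\subsection{Freeness of the module of moving hyperplanes}
We use the first step of the reduction to Smith form: for a non-zero matrix $B$ over $\kk[x]$, there are invertible matrices $P,Q$ over $\kk[x]$ such that
\begin{equation}\label{eq:pivot}
PBQ=c\begin{pmatrix}1&0\\0&B'\end{pmatrix},\qquad 0\ne c\in\kk[x],
\end{equation}
where $B'$ is a possibly empty matrix over $\kk[x]$. To see this, choose $P,Q$ so that the $(1,1)$ entry $c$ of $PBQ$ is non-zero and of least degree. Division by $c$ clears the rest of the first row and column, since a non-zero remainder could be moved to the corner. Any other row can then be added to the first without changing $c$, so its entries are multiples of $c$ for the same reason.

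\begin{lemma}\label{lem:pencil}
Let $d,r\ge0$, $A\in\kk[x]^{d\times d}$ and $B\in\kk[x]^{d\times r}$. The $R$-module
\[
N(A,B)=\{(v,h)\in R^d\times R^r : yv=Av+Bh\}
\]
is free of rank $r$.
\end{lemma}
\begin{proof}
Let $(v,h)\in N(A,B)$. If $c\in\kk[x]$ divides $B$, then $c$ divides $v$. Indeed $yv\equiv Av$ modulo $c$, and if $v\not\equiv0$ the left side would have larger degree in $y$ than the right side. Taking $c=0$ shows that $N(A,0)=\{0\}\times R^r$. This settles the case $B=0$, which includes $d=0$ and $r=0$.

Let $B\neq0$ and argue by induction on $d$. With $P,Q,c$ as in \eqref{eq:pivot}, the map $(v,h)\mapsto(Pv/c,\,Q^{-1}h)$ is well defined by the preceding paragraph. It is an isomorphism from $N(A,B)$ onto $N(PAP^{-1},PBQ/c)$, with inverse $(v,h)\mapsto(cP^{-1}v,\,Qh)$. So we may assume that
\[
B=\begin{pmatrix}1&0\\0&B'\end{pmatrix},\quad\text{and we write}\quad
A=\begin{pmatrix}\alpha&\beta\\ \gamma&A'\end{pmatrix},\quad
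v=\begin{pmatrix}v_1\\v'\end{pmatrix},\quad
h=\begin{pmatrix}h_1\\h'\end{pmatrix}.
\]
The system becomes
\[
h_1=(y-\alpha)v_1-\beta v',\qquad
yv'=A'v'+\begin{pmatrix}\gamma&B'\end{pmatrix}\begin{pmatrix}v_1\\h'\end{pmatrix}.
\]
The first equation only defines $h_1$, which occurs nowhere else. Hence $N(A,B)\cong N\bigl(A',(\gamma\ \,B')\bigr)$. The matrix $(\gamma\ \,B')$ has $d-1$ rows and still $r$ columns, so this module is free of rank $r$ by induction.
\end{proof}

\begin{theorem}\label{thm:free}
If $\ab\in\kk[x,y]^k$ is non-zero, then $\ML(\ab)$ is a free $\kk[x,y]$-module of rank $k-1$.
\end{theorem}
\begin{proof}
The assertion is unchanged if we apply an automorphism of $R$ to $\ab$, or multiply $\ab$ by a matrix in $GL_k(R)$. Assume $a_k\ne0$, choose $e>\deg_ya_k$, and apply Nagata's substitution $x\mapsto x+y^e$, $y\mapsto y$. The monomials $x^iy^j$ of $a_k$ become monic in $y$, of pairwise distinct degrees $ei+j$. After scaling by a constant, $a_k$ is therefore monic in $y$, of some degree $d$. Replace the other $a_i$ by their remainders modulo $a_k$.

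If $d=0$, then $\ab=(0,\dots,0,1)$ and we are done. Otherwise write
\[
a_k=y^d+\sum_{j=0}^{d-1}f_jy^j,\qquad (a_1,\dots,a_{k-1})=\sum_{j=0}^{d-1}b_jy^j,
\]
with $f_j\in\kk[x]$ and rows $b_j\in\kk[x]^{1\times(k-1)}$. Horner's rule leads to the system
\begin{equation}\label{eq:horner}
yv_j=v_{j-1}-f_jv_{d-1}-b_jh\qquad(0\le j<d,\quad v_{-1}=0)
\end{equation}
in the unknowns $v_0,\dots,v_{d-1}\in R$ and $h\in R^{k-1}$. By Lemma~\ref{lem:pencil}, its solutions form a free module of rank $k-1$.

Multiply equation $j$ by $y^j$ and add. The sum telescopes to
\[
a_1h_1+\dots+a_{k-1}h_{k-1}+a_kv_{d-1}=0,
\]
and it can replace equation $0$, whose multiplier is $1$. The equations $j=d-1,\dots,1$ only define $v_{d-2},\dots,v_0$ successively from $h$ and $v_{d-1}$. Thus $(v,h)\mapsto(h,v_{d-1})$ is an isomorphism from the solutions of \eqref{eq:horner} onto $\ML(\ab)$.
\end{proof}

\begin{example}
The proof computes a basis. For $\ab=(x^2,\,xy,\,y^2+x)$, whose last entry is already monic, \eqref{eq:horner} reads
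\[
yv_0=-xv_1-x^2h_1,\qquad yv_1=v_0-xh_2.
\]
The pivot is $x$, so $v_i=xw_i$ and the second equation defines $h_2=w_0-yw_1$. There remains $yw_0=-x(w_1+h_1)$. The pivot is again $x$, so $w_0=xs$ and $h_1=-ys-w_1$. The free parameters $s$ and $w_1$ give the basis $(-y,x,0)$, $(-1,-y,x)$.
\end{example}

\subsection{Toeplitz-block-Toeplitz systems}
Let $m,n\ge1$ and $E=\{0,\dots,m-1\}\times\{0,\dots,n-1\}$. From now on $V$ is the span of the monomials $x^iy^j$ with $(i,j)\in E$, identified with $\kk^E$.

\begin{problem}
Solve $Tu=g$, where $T=(t_{\alpha-\beta})_{\alpha,\beta\in E}$ and $g\in V$ are given.
\end{problem}

\begin{definition}
Put $X=x^m$, $Y=y^n$ and
$\Tl=\sum_{|i|<m,\,|j|<n}t_{i,j}\,x^{i\bmod 2m}\,y^{j\bmod 2n}$.
The vector $\Tv=(\Tv_1,\dots,\Tv_9)$ of \cite{KMS09} is
\[
\bigl(\Tl,\ X,\ X^2-1,\ Y,\ XY,\ (X^2-1)Y,\ Y^2-1,\ X(Y^2-1),\ (X^2-1)(Y^2-1)\bigr).
\]
\end{definition}

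The correspondence between the system and $\Tv$, given in \cite[\S3.1]{KMS09}, follows as in one variable.

\begin{proposition}\label{prop:bi}
Let $u,g\in V$. Then $Tu=g$ if and only if $\Tv\cdot(u,h_2,\dots,h_9)=g$ for some $h_2,\dots,h_9\in V$, and these are unique. In particular, $\ML(\Tv)\cap V^9=\{0\}$ if and only if $T$ is invertible.
\end{proposition}
\begin{proof}
Use \eqref{eq:dec} in each variable. Every $f$ with $\deg_xf<3m$ and $\deg_yf<3n$ is uniquely $\pi(f)+\sum_{j=2}^9\Tv_jf_j$ with $\pi(f),f_j\in V$. Here $\pi(f)$ is obtained by reducing $f$ modulo $X^2-1$ and $Y^2-1$ and keeping the terms with exponent in $E$. Hence $\pi(\Tl u)=Tu$, and it remains to take $f=g-\Tl u$.
\end{proof}

\subsection{Construction of a basis}\label{sec:gen}
For invertible $T$, eight vectors are proposed in \cite[\S3.2]{KMS09} as a basis of $\ML(\Tv)$. Each is an $R$-linear combination of $\sigma_1,\dots,\sigma_8$ and of the vectors $u_1,u_2,u_3\in V^9$ defined by
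\[
\Tv\cdot u_1=X\Tl,\qquad \Tv\cdot u_2=Y\Tl,\qquad \Tv\cdot u_3=1.
\]
These three vectors are unique by Proposition~\ref{prop:bi}. When $T$ is the identity matrix, $\Tl=1$, so $u_1=\sigma_2$, $u_2=\sigma_4$ and $u_3=\sigma_1$. All eight vectors then have ninth coordinate zero, and they cannot generate the syzygy $\sigma_9-(X^2-1)\sigma_7$. A valid basis comes from the identity $X\cdot X-(X^2-1)=1$.

\begin{proposition}\label{prop:basis}
Let $\varepsilon=X\sigma_2-\sigma_3$. For every Toeplitz-block-Toeplitz matrix $T$, the eight vectors $\sigma_j-\Tv_j\varepsilon$, $j\ne3$, form a basis of $\ML(\Tv)$.
\end{proposition}
\begin{proof}
Together with $\varepsilon$, the $\sigma_j$ with $j\neq3$ form a basis of $R^9$, and hence so do the $\sigma_j-\Tv_j\varepsilon$. The linear form $h\mapsto\Tv\cdot h$ takes the value $1$ on $\varepsilon$ and vanishes on the other eight vectors.
\end{proof}

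\section{Conclusions}
For an invertible Toeplitz matrix, one division yields both the basis of degree $n$ and the solution of the system. For any non-zero vector of bivariate polynomials, freeness of the syzygies follows from Horner's rule and an elimination with pivots in $\kk[x]$. We make no claim about complexity. In particular, the basis of Proposition~\ref{prop:basis} does not come with a division that produces the solution in $V^9$, and we do not address the question of a superfast Toeplitz-block-Toeplitz solver raised in \cite{KMS09}.

\begin{thebibliography}{99}

\bibitem{NCDM}
A. Balachandran Nair, T. Cortadellas Ben\'{\i}tez, C. D'Andrea and M.~E. Montoro,
\emph{Bounds for the degrees of $\mu$-bases of partially quadratic parametrizations},
preprint, Universitat de Barcelona, 2022.

\bibitem{BKU}
J. Brewer, D. Katz and W. Ullery,
\emph{On the pole assignability property over commutative rings},
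J. Pure Appl. Algebra 48 (1987), 1--7.

\bibitem{CCL}
F. Chen, D. Cox and Y. Liu,
\emph{The $\mu$-basis and implicitization of a rational parametric surface},
J. Symbolic Comput. 39 (2005), 689--706.

\bibitem{Cid}
Y. Cid-Ruiz,
\emph{Bounding the degrees of a minimal $\mu$-basis for a rational surface parametrization},
arXiv:1611.07506.

\bibitem{DCS}
J. Deng, F. Chen and L. Shen,
\emph{Computing $\mu$-bases of rational curves and surfaces using polynomial matrix factorization},
Proc. ISSAC 2005, ACM, 132--139.

\bibitem{Eis}
R. Eising,
\emph{Pole assignment for systems over rings},
Systems Control Lett. 2 (1982), 225--229.

\bibitem{GB}
J.~P. Guiver and N.~K. Bose,
\emph{Polynomial matrix primitive factorization over arbitrary coefficient field and related results},
IEEE Trans. Circuits Systems 29 (1982), 649--657.

\bibitem{HR}
G. Heinig and K. Rost,
\emph{Algebraic Methods for Toeplitz-like Matrices and Operators},
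Birkh\"auser, Basel, 1984.

\bibitem{HHK}
H. Hong, Z. Hough and I.~A. Kogan,
\emph{Algorithm for computing $\mu$-bases of univariate polynomials},
arXiv:1603.04813.

\bibitem{KMS09}
H. Khalil, B. Mourrain and M. Schatzman,
\emph{Toeplitz and Toeplitz-block-Toeplitz matrices and their correlation with syzygies of polynomials},
arXiv:0903.1244.

\bibitem{KMS13}
H. Khalil, B. Mourrain and M. Schatzman,
\emph{Superfast solution of Toeplitz systems based on syzygy reduction},
arXiv:1301.5798.

\bibitem{MLK}
M. Morf, B.~C. L\'evy and S.-Y. Kung,
\emph{New results in 2-D systems theory, Part I: 2-D polynomial matrices, factorization, and coprimeness},
Proc. IEEE 65 (1977), 861--872.

\bibitem{Ses}
C.~S. Seshadri,
\emph{Triviality of vector bundles over the affine space $K^2$},
Proc. Nat. Acad. Sci. U.S.A. 44 (1958), 456--458.

\bibitem{VHK}
M. Van Barel, G. Heinig and P. Kravanja,
\emph{A stabilized superfast solver for nonsymmetric Toeplitz systems},
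SIAM J. Matrix Anal. Appl. 23 (2001), 494--510.

\end{thebibliography}
\end{document}
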